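# On the Attainable Spectra of the Diagonal Blocks of an Inverse Saddle-Point Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a nonsingular saddle-point matrix has $m$ constraints and a leading block of nullity $r$, then the (2,2) block of its inverse has rank $m-r$. We extend this count of zero eigenvalues to a description of all the eigenvalues. For a real symmetric leading block of any inertia and nullity, with its eigenvalues and the constraint block prescribed, an inertia condition and an explicit subfamily of Horn's inequalities characterize the joint spectra of the two diagonal blocks of the inverse. A refinement accounts for the position of the null space and, when $r=m$, covers the off-diagonal block too. When the (2,2) block of the matrix is left free rather than set to zero, we determine all joint spectra of a nonsingular real symmetric matrix, its leading block, and the complementary block of its inverse. We also solve this last problem for the singular values of real nonsymmetric matrices.

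**Key words.** saddle-point matrices, nullity theorem, Schur complement, Horn inequalities, inverse eigenvalue problems

**AMS subject classifications.** 15A09, 15A18, 15A42, 65F18

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, let $B\in\mathbb R^{m\times n}$, and write a nonsingular saddle-point matrix and its inverse as

$$
\mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
\mathcal K^{-1}=\begin{pmatrix}V&E\\E^T&X\end{pmatrix}. \tag{1.1}
$$

Such matrices occur in constrained optimization and mixed finite element methods [3]. If the columns of $Z$ are an orthonormal basis of $\ker(B)$, then $V=Z(Z^TAZ)^{-1}Z^T$. Knowing the spectrum of $V$ is therefore the same as knowing that of the reduced Hessian $Z^TAZ$.

Estrin and Greif [8, Theorem 3.2] proved that

$$
\operatorname{null}(A)=r\quad\Longrightarrow\quad\operatorname{rank}(X)=m-r. \tag{1.2}
$$

Their inverse formulas and preconditioners rest on the maximally rank deficient case $r=m$, in which $X=0$. Relation (1.2) counts the zero eigenvalues of $X$ but does not locate the others. We determine exactly which spectra are possible in three settings, each of which contains (1.2).

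1. Given $B$ and the eigenvalues of a symmetric $A$, Theorem 4.1 describes all joint spectra of $V$ and $X$ by explicit inequalities.
2. Theorem 4.3 also prescribes the angles between $\ker(A)$ and $\ker(B)$ and the singular values of $B$ on $\ker(A)$. Its description uses auxiliary variables, which disappear when $r=m$.
3. With the (2,2) block of $\mathcal K$ left free, Theorem 5.1 describes all joint spectra of a symmetric $\mathcal K$, $A$, and $X$. Theorem 5.3 does the same for singular values without symmetry. If that block must be zero, these two sets of conditions are necessary but not sufficient.

Relation (1.2) is an instance of the nullity theorem of Gustafson [13] and Fiedler and Markham [11], and its inertia counterparts are classical [21]. Work following [8] includes eigenvalue bounds for $\mathcal K$ in terms of principal angles [6], preconditioners for arbitrary nullity [7], and results on double saddle-point matrices [2]. The closest quantitative form of the nullity theorem that we know in the literature is due to Lang [18]. Responding to a question of Strang, Lang estimates one singular value, to first order, when an entire block is small. Inequalities are also available for congruences [19, 23] and Schur complements [24]. None of these results describes the joint spectra considered here.

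Our main external tool is the solution of Horn's problem [14, 15, 17], in the form given by Bercovici, Li, and Timotin [5]. Related complete descriptions are known for singular values of products [4, 16] and for complementary diagonal blocks of a single Hermitian matrix [20]. Our approach is to encode a block and its Schur complement as the large and small eigenvalues of one degenerating congruence, and to identify the Horn inequalities that survive in the limit.

Section 2 gives small examples, and section 3 prepares the tools. Section 4 treats prescribed blocks, and section 5 treats a prescribed spectrum of $\mathcal K$. Section 6 discusses the scope of the results.

## 2. Examples

The following are small instances of Theorem 4.1 and Corollary 4.4.

*A semidefinite leading block.* Take $n=3$ and $m=2$. Let $B$ have singular values $\sigma_1\ge\sigma_2>0$, and let $A$ have eigenvalues $\alpha_1\ge\alpha_2>0$ and $0$. The reduced Hessian is a number $\mu>0$, and $X$ has eigenvalues $0$ and $-\xi<0$. The pair $(\mu,\xi)$ occurs exactly when

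$$
\mu\le\alpha_1,\qquad \frac{\alpha_2}{\sigma_1^2}\le\xi\le\frac{\alpha_1}{\sigma_2^2},\qquad \mu\xi\le\frac{\alpha_1\alpha_2}{\sigma_2^2}.
$$

The last inequality couples the two diagonal blocks, so separate bounds for them would not suffice.

*An indefinite leading block.* Change the eigenvalues of $A$ to $\alpha_1,-\alpha_2,0$, and require $\mu>0$. Now $X$ has eigenvalues $0$ and $\xi>0$. The exact conditions are those above with $\xi\le\alpha_1/\sigma_2^2$ deleted.

*Maximal rank deficiency.* Take $n=2$ and $m=r=1$. Let $\alpha$ be the nonzero eigenvalue of $A$, and let $\theta$ be the angle between the two null spaces. The nonzero eigenvalue of $V$ is $1/(\alpha\sin^2\theta)$, and $\|E\|=1/(\|B\|\sin\theta)$.

## 3. Horn inequalities and congruences

### 3.1. Notation and known results

All matrices are real. We write $[N]=\{1,\dots,N\}$ and $x(I)=\sum_{i\in I}x_i$. Inequalities between vectors are entrywise. The vectors $\lambda(M)$ and $\sigma(M)$ contain the eigenvalues and singular values of $M$ in nonincreasing order. The Schur complement of the leading block $M_{11}$ is $M/M_{11}$.

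A *list of type* $(p,q)$ is a vector $a=(a_+,a_-)$ whose parts $a_+\in\mathbb R^p$ and $a_-\in\mathbb R^q$ are nonincreasing. A single nonincreasing vector is regarded as a list with $q=0$. For symmetric $M$, let $\ell_+(M)$ contain the logarithms of its positive eigenvalues, and put

$$
\ell(M)=\big(\ell_+(M),\,\ell_+(-M)\big).
$$

Zero eigenvalues are omitted, so $\ell(M)$ has length $\operatorname{rank}(M)$. Equalities and inequalities between lists include equality of their types.

*Horn triples of order* $N$ are defined recursively [12, 14]. They are the triples $(I,J,K)$ of subsets of $[N]$ of a common size $d\in\{0,\dots,N\}$, with increasing elements $i_\nu,j_\nu,k_\nu$, such that

$$
\sum_{\nu\in I'}i_\nu+\sum_{\nu\in J'}j_\nu\le\sum_{\nu\in K'}k_\nu+\frac{d'(d'+1)}2
$$

for every Horn triple $(I',J',K')$ of order $d$ and size $d'<d$, and such that equality holds for $I'=J'=K'=[d]$ with $d'=d$.

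**Theorem 3.1** ([15, 17], [5, Proposition 3.2]). *Let $\underline a\le\overline a$, $\underline c\le\overline c$, and $g$ be nonincreasing vectors in $\mathbb R^N$. There are symmetric $G,H$ with*

$$
\underline a\le\lambda(G)\le\overline a,\qquad \underline c\le\lambda(H)\le\overline c,\qquad\lambda(G+H)=g
$$

*if and only if every Horn triple of order $N$ satisfies*

$$
g(K)\le\overline a(I)+\overline c(J),\qquad g(K^c)\ge\underline a(I^c)+\underline c(J^c), \tag{3.1}
$$

*where complements are taken in $[N]$.*

The cited statements concern Hermitian matrices. The same spectra occur for real symmetric matrices by [12, Theorem 3].

We also use Cauchy interlacing and its converse, due to Fan and Pall [10]. A symmetric $M$ of order $N$ is the leading block of a symmetric matrix with nonincreasing spectrum $\beta\in\mathbb R^{N+r}$ if and only if

$$
\beta_{j+r}\le\lambda_j(M)\le\beta_j,\qquad j\in[N]. \tag{3.2}
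$$

### 3.2. Congruences of indefinite matrices

Write $\operatorname{Con}(a,c,g)$ if there are nonsingular $M=M^T$ and $T$ with

$$
\ell(M)=a,\qquad\ell(T^TT)=c,\qquad\ell(TMT^T)=g.
$$

By the singular value decomposition, any $T$ with $\ell(T^TT)=c$ may be fixed in advance.

The next lemma is auxiliary. For $q=0$ it is Klyachko's theorem [16], and we include a proof of the signed form that we need. The proof uses two existing ideas: deforming a multiplicative problem to an additive one [1, 9], and Horn's observation that critical configurations are reducible [14].

**Lemma 3.2.** *Let $a,g$ have type $(p,q)$ and let $c\in\mathbb R^{p+q}$ be nonincreasing. Then $\operatorname{Con}(a,c,g)$ holds if and only if there are symmetric $G=G_+\oplus G_-$ and $H$ with*

$$
\lambda(G_\pm)=a_\pm,\qquad\lambda(H)=c,\qquad\lambda(G_\pm+H_\pm)=g_\pm, \tag{3.3}
$$

*where $H_+$ and $H_-$ are the diagonal blocks of $H$ of orders $p$ and $q$.*

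*Proof.* Let $N=p+q$ and $\Sigma=I_p\oplus(-I_q)$. Let $\mathcal E$ be the space of symmetric pairs $(G,H)$ with $G\Sigma=\Sigma G$. Put

$$
M=\Sigma e^{\epsilon G},\qquad T=e^{\epsilon H/2},\qquad M_\epsilon=TMT.
$$

Define $\Phi_0(G,H)=(a,c,g)$ by (3.3). For $0<\epsilon\le1$, define $\Phi_\epsilon$ with the same $a,c$ and with $g=\epsilon^{-1}\ell(M_\epsilon)$. By polar decomposition, the lemma asserts that $\Phi_1(\mathcal E)=\Phi_0(\mathcal E)$.

*Step 1: regularity.* Since $M_0^2=I_N$, the matrix $\Lambda_\epsilon=(2\epsilon)^{-1}\log M_\epsilon^2$ is analytic in $(\epsilon,G,H)$, including at $\epsilon=0$. Differentiation gives

$$
\Lambda_0=G+\tfrac12(H+\Sigma H\Sigma).
$$

The matrix $\operatorname{sign}(M_\epsilon)$ is also analytic and commutes with $\Lambda_\epsilon$. Locally, for a large constant $\kappa$,

$$
\lambda\big(\Lambda_\epsilon+\kappa\operatorname{sign}(M_\epsilon)\big)=(g_++\kappa,\ g_--\kappa).
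$$

Thus $\Phi$ is jointly continuous. It is smooth wherever its value is *simple*, meaning that each of $a_\pm,c,g_\pm$ has distinct entries.

On any subspace invariant under $\Sigma,G,H$, the restrictions satisfy

$$
\operatorname{tr}\Lambda_\epsilon=\operatorname{tr}G+\operatorname{tr}H. \tag{3.4}
$$

This follows by taking determinants for $\epsilon>0$, and by continuity for $\epsilon=0$. In particular, $\Phi_\epsilon$ maps into the hyperplane $\mathcal P$ defined by $g([N])=a([N])+c([N])$. Call $(G,H)$ *irreducible* if there is no proper nonzero invariant subspace of this kind.

*Step 2: at an irreducible pair with simple value, $\Phi_\epsilon$ is a submersion into $\mathcal P$.* Vary $H$ along $e^{x\Omega}He^{-x\Omega}$, with $\Omega$ skew-symmetric. This fixes $a$ and $c$. Suppose that $\zeta^T\dot g=0$ for all $\Omega$, where the dot denotes $d/dx$ at $x=0$. Put $Y=\sum_i\zeta_iv_iv_i^T$, where $v_i$ is the unit eigenvector belonging to $g_i$ in Step 1.

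For $\epsilon>0$, the varied matrix is orthogonally similar to $Te^{-x\Omega}Me^{x\Omega}T$. The derivative formula for simple eigenvalues, together with $YM_\epsilon=M_\epsilon Y$, gives

$$
0=\operatorname{tr}\big(YM_\epsilon^{-1}T(M\Omega-\Omega M)T\big)
=\operatorname{tr}\big((TYT^{-1}-T^{-1}YT)\Omega\big).
$$

The factor multiplying $\Omega$ is skew-symmetric, so it vanishes. Hence $Y$ commutes with $T^2$, and therefore with $T$ and $H$. It then commutes with $M=T^{-1}M_\epsilon T^{-1}$, and therefore with $\Sigma$ and $G$.

For $\epsilon=0$, we obtain $\operatorname{tr}((HY-YH)\Omega)=0$, so $Y$ commutes with $H$. It already commutes with $\Sigma$ and $\Lambda_0$, and hence also with $G$.

In both cases irreducibility makes $Y$ scalar, so $\zeta$ is constant. The variations therefore produce every $\dot g$ with sum zero. Since $a$ and $c$ can also be varied freely, the derivative is onto $\mathcal P$.

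*Step 3: continuation.* Call a simple point of $\mathcal P$ *generic* if it satisfies no identity $g(K)=a(I)+c(J)$ with $0<|I|=|J|=|K|<N$. By (3.4), every preimage of a generic point $z$ is irreducible.

The set $\{\epsilon\in[0,1]:z\in\Phi_\epsilon(\mathcal E)\}$ is therefore open in $[0,1]$, by Step 2 and the implicit function theorem. It is closed by compactness, because $z$ determines $\|G\|$ and $\|H\|$. Thus $\Phi_0(\mathcal E)$ and $\Phi_1(\mathcal E)$ have the same generic points.

*Step 4: closure.* Fix $\epsilon$. The discriminants of $G,H,\Lambda_\epsilon$ are analytic on $\mathcal E$, and none vanishes identically, since $\Lambda_\epsilon=G$ when $H=0$. Pairs with simple value are thus open and dense. Irreducible pairs are also dense: it suffices that $G$ have distinct eigenvalues and that $H$ have no zero entry in an eigenbasis of $G$.

By Step 2, the image of every nonempty open subset of $\mathcal E$ contains a nonempty open subset of $\mathcal P$. It therefore contains a generic point, since only finitely many hyperplanes of $\mathcal P$ are excluded. Finally, $\Phi_\epsilon(\mathcal E)$ is closed, by the same compactness argument as in Step 3. It is thus the closure of its generic points, and the two images agree. ∎

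Given a type $(p,q)$, call a Horn triple of order $p+q$ *balanced* if

$$
|I\cap[p]|=|K\cap[p]|.
$$

**Lemma 3.3.** *Let $\underline a\le\overline a$ and $g$ be lists of type $(p,q)$, and let $\underline c\le\overline c$ be nonincreasing vectors in $\mathbb R^{p+q}$. Then $\operatorname{Con}(a,c,g)$ holds for some $\underline a\le a\le\overline a$ and $\underline c\le c\le\overline c$ if and only if (3.1) holds for all balanced triples.*

*Proof.* Let $\eta$ be the indicator vector of $[p]$, and let $P=\operatorname{diag}(\eta)$. First-order perturbation theory for $P$ gives

$$
\lambda(Y+\kappa P)-\kappa\eta\longrightarrow(\lambda(Y_+),\lambda(Y_-))\qquad(\kappa\to\infty), \tag{3.5}
$$

uniformly for bounded symmetric $Y$ with diagonal blocks $Y_\pm$.

For necessity, take $G,H$ from Lemma 3.2 and apply Theorem 3.1 to $G+\kappa P$ and $H$. For balanced triples the terms in $\kappa$ cancel, and (3.5) gives (3.1).

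For sufficiency, Theorem 3.1 applied to $P+0=P$ gives $\eta(K)\le\eta(I)$ for every Horn triple. Unbalanced triples therefore satisfy $\eta(K)<\eta(I)$ and $\eta(K^c)>\eta(I^c)$. For large $\kappa$, the vectors $\underline a+\kappa\eta$, $\overline a+\kappa\eta$, and $g+\kappa\eta$ are nonincreasing and satisfy (3.1) for all Horn triples.

Theorem 3.1 now supplies $\underline a\le a_\kappa\le\overline a$ and $H_\kappa$, with $\underline c\le\lambda(H_\kappa)\le\overline c$, such that

$$
\lambda(\operatorname{diag}(a_\kappa)+\kappa P+H_\kappa)=g+\kappa\eta.
$$

Pass to a convergent subsequence of $(a_\kappa,H_\kappa)$, and apply (3.5) and Lemma 3.2. ∎

### 3.3. Schur complements as limits

For lists $u$ and $w$, where $u$ has length $k$, define

$$
u*w=(u_+,w_+,u_-,w_-).
$$

Its type is defined as the sum of the types of $u$ and $w$. Let $f$ be the indicator vector of the positions occupied by $w_+$ and $w_-$. For large $t$, the vector $u*w-tf$ is a list of that type. Put

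$$
\chi=(\underbrace{0,\dots,0}_{k},\underbrace{1,\dots,1}_{m}),\qquad D_t=I_k\oplus e^{-t/2}I_m .
$$

**Lemma 3.4.** *Let $M_t\to M$ be symmetric matrices of order $k+m$, where $t\to\infty$ along a sequence. Suppose that $\ell(M_t)$, $\ell(M)$, and $u*w$ have the same type. Then $\ell(D_tM_tD_t)+tf\to u*w$ if and only if the leading $k\times k$ block satisfies*

$$
\ell(M_{11})=u,\qquad\ell(M/M_{11})=w.
$$

*Proof.* Since $D_tM_tD_t\to M_{11}\oplus0$, either condition implies $\ell(M_{11})=u$. In particular, $M_{11}$ is nonsingular. For large $t$, block elimination gives

$$
D_tM_tD_t=R_t\big((M_t)_{11}\oplus e^{-t}S_t\big)R_t^T,\qquad
R_t=\begin{pmatrix}I_k&0\\e^{-t/2}(M_t)_{21}(M_t)_{11}^{-1}&I_m\end{pmatrix}, \tag{3.6}
$$

where $S_t$ tends to $M/M_{11}$ and has the same rank.

By Ostrowski's theorem [23], congruence by $R_t$ multiplies each ordered eigenvalue by a number between $\sigma_{\min}(R_t)^2$ and $\sigma_{\max}(R_t)^2$. Both bounds tend to $1$. Hence $\ell(D_tM_tD_t)+tf\to u*\ell(M/M_{11})$, which proves both directions. ∎

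## 4. Spectra of the blocks of the inverse

In this section $\mathcal K$ has the form (1.1), $B$ has full row rank, and $k=n-m$. Empty blocks are allowed.

An orthogonal change of variables gives $B=(0\ \ B_2)$, with $B_2$ nonsingular. Then $Z^TAZ=A_{11}$, and $\mathcal K$ is nonsingular exactly when $A_{11}$ is. Block elimination gives

$$
-X=B_2^{-T}(A/A_{11})B_2^{-1}. \tag{4.1}
$$

### 4.1. The two diagonal blocks

We allow an interval for each nonzero eigenvalue of $A$. Exactly prescribed eigenvalues correspond to $\underline a=\overline a$.

**Theorem 4.1.** *Fix $B\in\mathbb R^{m\times n}$ with singular values $\sigma_1\ge\dots\ge\sigma_m>0$, and put*

$$
c=(0,\dots,0,-2\log\sigma_m,\dots,-2\log\sigma_1)\in\mathbb R^n.
$$

*Let $\underline a\le\overline a$ be lists of type $(p,q)$, where $p+q=n-r$ and $r\ge0$. Let $u$ be a list of length $k$, let $w$ be a list, and put $g=u*w$. There is a symmetric $A$ for which $\mathcal K$ is nonsingular and*

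$$
\underline a\le\ell(A)\le\overline a,\qquad\ell(Z^TAZ)=u,\qquad\ell(-X)=w
$$

*if and only if both of the following hold.*

(i) *The type of $g$ is $(p,q)$. In particular, $w$ has length $m-r$.*

(ii) *Every balanced Horn triple of order $n-r$ satisfies*

$$
g(K)\le\overline a(I)+c(J)\qquad\text{if }f(K)=\chi(J), \tag{4.2}
$$

$$
g(K^c)\ge\underline a(I^c)+c(J^c+r)\qquad\text{if }f(K^c)=\chi(J^c+r). \tag{4.3}
$$

*Here $f,\chi$ are as in section 3.3, complements are taken in $[n-r]$, and $J^c+r=\{j+r:j\in J^c\}$.*

*Proof.* By (4.1), $A$ is congruent to $A_{11}\oplus(-X)$. Thus (i) is necessary, and we assume it from now on. Put $N=n-r$ and

$$
T_t=I_k\oplus e^{-t/2}B_2^{-T}=D_tT_0 .
$$

For large $t$, we have $\ell(T_t^TT_t)=c^t$, where $c^t=c-t\chi$. The matrix $T_0AT_0^T$ has leading block $A_{11}$ and, when that block is nonsingular, Schur complement $-X$.

We first solve the problem at a fixed large $t$. Call $A$ admissible if $\underline a\le\ell(A)\le\overline a$. The admissible matrices are the products $QMQ^T$, where $Q\in\mathbb R^{n\times N}$ has orthonormal columns and $\underline a\le\ell(M)\le\overline a$. Polar decomposition of $T_tQ$ gives

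$$
\ell(T_tAT_t^T)=\ell(RMR),\qquad R=(Q^TT_t^TT_tQ)^{1/2}.
$$

By (3.2), as $Q$ varies, $R$ runs over all positive definite matrices with $c^t_{j+r}\le\ell(R^2)_j\le c^t_j$ for $j\in[N]$. By Lemma 3.3, a list $g^t$ of type $(p,q)$ therefore equals $\ell(T_tAT_t^T)$ for some admissible $A$ if and only if all balanced triples satisfy

$$
\begin{aligned}
g^t(K)&\le\overline a(I)+c(J)-t\chi(J),\\
g^t(K^c)&\ge\underline a(I^c)+c(J^c+r)-t\chi(J^c+r).
\end{aligned} \tag{4.4}
$$

Suppose that the required $A$ exists. Lemma 3.4 gives $\ell(T_tAT_t^T)=g-tf+o(1)$. Substitute this into (4.4). Under the side conditions in (4.2) and (4.3), the terms in $t$ cancel, and the limit gives (ii).

Conversely, assume (ii). We claim that every balanced triple satisfies

$$
f(K)\ge\chi(J),\qquad f(K^c)\le\chi(J^c+r). \tag{4.5}
$$

Indeed, the congruence of $I_p\oplus(-I_q)$ by $\operatorname{diag}(e^{-f_i/2})$ shows that $\operatorname{Con}(0,\gamma,-f)$ holds with $\gamma=-(\chi_1,\dots,\chi_N)$. Since $-\chi_{j+r}\le\gamma_j\le-\chi_j$, Lemma 3.3 gives (4.5).

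Now take $g^t=g-tf$. Where equality holds in (4.5), the corresponding inequality in (4.4) is part of (ii). Where (4.5) is strict, that inequality holds for all large $t$. As there are finitely many triples, for every large $t$ there is an admissible $A_t$ with

$$
\ell(T_tA_tT_t^T)=g-tf.
$$

The admissible set is compact, so a subsequence of $A_t$ tends to an admissible $A$. Lemma 3.4, applied to $T_0A_tT_0^T$, gives $\ell(A_{11})=u$ and $\ell(-X)=w$. In particular, $\mathcal K$ is nonsingular. ∎

*Remark* 4.2. The length statement in (i) is (1.2). After exponentiation, (4.2) and (4.3) compare products of moduli of eigenvalues and singular values. The side conditions select precisely the inequalities that are unchanged when $B$ is multiplied by a scalar $\rho$ and $X$ by $\rho^{-2}$. If $A$ is semidefinite, every Horn triple is balanced.

### 4.2. Prescribing the position of the null space

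Write $\operatorname{Sch}(a,u,w)$ if there is a nonsingular symmetric $M$, with nonsingular leading block, such that

$$
\ell(M)=a,\qquad\ell(M_{11})=u,\qquad\ell(M/M_{11})=w.
$$

Theorem 4.1 with $r=0$ and $B=(0\ \ I_m)$ describes this relation explicitly. A block diagonal orthogonal similarity shows that both $M_{11}$ and $M/M_{11}$ may be fixed in advance, provided they have the required spectra.

Let the columns of $C$ be an orthonormal basis of $\ker(A)$ and, following [8], put $L=BC$. Let $0<\theta_1\le\dots\le\theta_d\le\pi/2$, with $d=\min\{k,r\}$, denote the principal angles between $\ker(A)$ and $\ker(B)$. For $j\in\{k,r\}$, put

$$
\tau^{(j)}=(-2\log\sin\theta_1,\dots,-2\log\sin\theta_d,0,\dots,0)\in\mathbb R^j.
$$

**Theorem 4.3.** *Let $0\le r\le m$ and $s=m-r$. Fix lists $a,u,w$ of lengths $n-r,k,s$, nonincreasing vectors $b\in\mathbb R^m$ and $l\in\mathbb R^r$, and angles as above. There is a nonsingular symmetric matrix (1.1) with these principal angles and*

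$$
\ell(A)=a,\quad\ell(BB^T)=b,\quad\ell(L^TL)=l,\quad\ell(Z^TAZ)=u,\quad\ell(-X)=w
$$

*if and only if there are lists $u',w'$ and nonincreasing $b'\in\mathbb R^r$, $b''\in\mathbb R^s$ satisfying*

$$
\begin{gathered}
\operatorname{Sch}(a,u',w'),\qquad\operatorname{Sch}(b,b',b''),\\
\operatorname{Con}(u,\tau^{(k)},u'),\qquad\operatorname{Con}(l,\tau^{(r)},b'),\qquad\operatorname{Con}(w,b'',w').
\end{gathered} \tag{4.6}
$$

*Proof.* Suppose that $\mathcal K$ exists. Rotate the last $m$ coordinates of $\mathbb R^n$ so that $A/A_{11}=0_r\oplus S$, with $S$ nonsingular. For some $F\in\mathbb R^{r\times k}$ and $F_0\in\mathbb R^{s\times k}$,

$$
A=\begin{pmatrix}I_k&0\\F&0\\F_0&I_s\end{pmatrix}
\begin{pmatrix}A_{11}&0\\0&S\end{pmatrix}
\begin{pmatrix}I_k&0\\F&0\\F_0&I_s\end{pmatrix}^T. \tag{4.7}
$$

Put $\Gamma=(I_k+F^TF)^{1/2}$ and $\Delta=(I_r+FF^T)^{1/2}$. The matrices

$$
Q=\begin{pmatrix}\Gamma^{-1}&0\\F\Gamma^{-1}&0\\0&I_s\end{pmatrix},\qquad
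C=\begin{pmatrix}-F^T\\I_r\\0\end{pmatrix}\Delta^{-1}
$$

have orthonormal columns spanning the range and the null space of $A$. Since $Z^TC=-F^T\Delta^{-1}$, the singular values of $F$ are $\cot\theta_i$. Therefore $\ell(\Gamma^2)=\tau^{(k)}$ and $\ell(\Delta^2)=\tau^{(r)}$.

From (4.7), we have $A=QMQ^T$, where

$$
M_{11}=\Gamma A_{11}\Gamma,\qquad M_{21}=F_0A_{11}\Gamma,\qquad M/M_{11}=S. \tag{4.8}
$$

Partition $W=B_2^TB_2$ into blocks of orders $r,s$, and put $\Psi=(W/W_{11})^{1/2}$. Then

$$
W_{11}=\Delta L^TL\Delta,\qquad\ell(-X)=\ell(\Psi^{-1}S\Psi^{-1}). \tag{4.9}
$$

The first identity follows from $L=BC$. For the second, (4.1) gives $-X=R^TSR$ with $R=(0\ \ I_s)B_2^{-1}$, and $RR^T=(W^{-1})_{22}=\Psi^{-2}$.

Thus (4.6) holds with $u'=\ell(M_{11})$, $w'=\ell(S)$, $b'=\ell(W_{11})$, and $b''=\ell(\Psi^2)$.

Conversely, assume (4.6). Fix $F$ with singular values $\cot\theta_i$, which determines $\Gamma,\Delta,Q,C$. The five relations allow the following choices, in order.

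1. Choose $A_{11}$ with $\ell(A_{11})=u$ and $\ell(\Gamma A_{11}\Gamma)=u'$.
2. Choose a positive definite $P$ with $\ell(P)=l$ and $\ell(\Delta P\Delta)=b'$.
3. Choose $W$ with $\ell(W)=b$, $W_{11}=\Delta P\Delta$, and $\ell(W/W_{11})=b''$. This determines $\Psi$.
4. Choose $S$ with $\ell(S)=w'$ and $\ell(\Psi^{-1}S\Psi^{-1})=w$.
5. Choose $M$ with $\ell(M)=a$, $M_{11}=\Gamma A_{11}\Gamma$, and $M/M_{11}=S$.

Set $A=QMQ^T$ and $B=(0\ \ W^{1/2})$. Defining $F_0$ by (4.8) puts $A$ in the form (4.7). Hence $\mathcal K$ is nonsingular and has the prescribed angles. Finally, (4.9) gives $L^TL=P$ and $\ell(-X)=w$. ∎

When $r=m$, we have $X=0$ and $E=CL^{-1}$, as in [8, equation (3.5)]. The singular values of $E$ are then the reciprocals of those of $L$. Also, $s=0$ forces $u'=a$ and $b'=b$. This gives a description of every block of the inverse.

**Corollary 4.4.** *For a symmetric, maximally rank deficient leading block, the data*

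$$
a=\ell(A),\qquad b=\ell(BB^T),\qquad u=\ell(Z^TAZ),\qquad l=\ell((E^TE)^{-1}),
$$

*together with the principal angles $\theta_i$, are attainable if and only if $\operatorname{Con}(u,\tau^{(k)},a)$ and $\operatorname{Con}(l,\tau^{(m)},b)$ hold. Both relations are given explicitly by Lemma 3.3.*

## 5. Prescribing the spectrum of the whole matrix

We now let $\mathcal K$ be any nonsingular matrix of order $n+m$, with no restriction on $\mathcal K_{22}$ or on the relative sizes of $n$ and $m$. As before, $A$ is its leading $n\times n$ block and $X$ is the trailing $m\times m$ block of its inverse. In this section $k=n-r$ and $s=m-r$, and $\chi$ consists of $k$ zeros followed by $s$ ones. The Moore–Penrose inverse of $X$ is $X^\dagger$.

### 5.1. Symmetric matrices

For a list $h$ of type $(p+r,q+r)$, obtain $\overline h$ by deleting the last $r$ entries of each part. Obtain $\underline h$ by deleting the first $r$ entries of each part.

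**Theorem 5.1.** *Let $h,u,w$ be lists, with $h$ of length $n+m$ and $u$ of length $n-r$, where $r\ge0$. Let $g=u*w$ have type $(p,q)$. There is a symmetric $\mathcal K$ with*

$$
\ell(\mathcal K)=h,\qquad\ell(A)=u,\qquad\ell(X^\dagger)=w
$$

*if and only if $w$ has length $m-r$, $h$ has type $(p+r,q+r)$, and*

$$
g(K)\le\overline h(I),\qquad g(K^c)\ge\underline h(I^c) \tag{5.1}
$$

*for every balanced Horn triple of order $p+q$ with $f(K)=\chi(J)$.*

*Proof.* Suppose that $\mathcal K$ exists. Rotate the first $n$ coordinates so that $A=0_r\oplus A_0$. The first $r$ columns of $\mathcal K_{21}$ are independent, so $r\le m$. Rotating the last $m$ coordinates gives a block antitriangular form (compare [22]):

$$
\mathcal K=\begin{pmatrix}0&0&Y^T\\0&M&*\\Y&*&*\end{pmatrix},\qquad
\mathcal K^{-1}=\begin{pmatrix}*&*&Y^{-1}\\ *&M^{-1}&0\\Y^{-T}&0&0\end{pmatrix}. \tag{5.2}
$$

The block orders are $r,k+s,r$, and $M_{11}=A_0$. Thus

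$$
X=(M/M_{11})^{-1}\oplus0_r .
$$

It follows that $w$ has length $s$ and that $\operatorname{Sch}(\ell(M),u,w)$ holds.

Eliminating $M$ in (5.2) leaves a nonsingular matrix of order $2r$ with a zero leading block of order $r$. That matrix has $r$ eigenvalues of each sign, so $h$ has type $(p+r,q+r)$.

For $h$ of this type, the interlacing conditions (3.2) for $0_r\oplus M$ are equivalent to

$$
\underline h\le\ell(M)\le\overline h, \tag{5.3}
$$

because those involving the $r$ zero eigenvalues hold automatically.

Apply Theorem 4.1 to leading blocks of order $k+s$ and nullity zero, with constraint block $(0\ \ I_s)$. Then $c=0$ and the two side conditions coincide. Hence (5.1) is equivalent to the existence of $M$ satisfying (5.3), $\ell(M_{11})=u$, and $\ell(M/M_{11})=w$. This proves necessity.

For sufficiency, take such an $M$. By (3.2), extend $0_r\oplus M$ to a symmetric $\mathcal K$ with $\ell(\mathcal K)=h$. It has the form (5.2), and $Y$ is nonsingular because $\mathcal K$ is. Its blocks $A$ and $X$ therefore have the required spectra. ∎

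*Remark* 5.2. As an illustration, take (1.1) with $A$ positive semidefinite. For $1\le j\le m-r$, let $\alpha_j$ and $\xi_j$ be the $j$th smallest positive eigenvalues of $A$ and $-X$. The triple $I=J=\{1,k+1\}$, $K=\{k+1-j,k+j\}$ qualifies in (5.1) and gives

$$
\alpha_j\le\lambda_{\max}(\mathcal K)\,|\lambda_{\min}(\mathcal K)|\,\xi_j.
$$

### 5.2. Nonsymmetric matrices

Symmetric dilation turns Theorem 5.1 into necessary conditions on singular values. They are also sufficient. For square blocks, this gives an exact form of the quantitative nullity theorem in terms of the singular values of the whole matrix, with no smallness assumption.

**Theorem 5.3.** *Let $h\in\mathbb R^{n+m}$, $u\in\mathbb R^{n-r}$, and $w$ be nonincreasing, where $r\ge0$. There is a real nonsingular $\mathcal K$ for which $h,u,w$ are the logarithms of the nonzero singular values of $\mathcal K,A,X^\dagger$, respectively, if and only if the lists $(h,h),(u,u),(w,w)$ satisfy the conditions of Theorem 5.1 with $(2n,2m,2r)$ in place of $(n,m,r)$.*

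*Proof.* For necessity, permute $\left(\begin{smallmatrix}0&\mathcal K\\\mathcal K^T&0\end{smallmatrix}\right)$ so that its leading block is $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. The complementary block of its inverse is $\left(\begin{smallmatrix}0&X^T\\X&0\end{smallmatrix}\right)$, and Theorem 5.1 applies.

For sufficiency, the conditions give $w$ length $s$. Inverting the matrix and exchanging the two block positions interchanges $A$ and $X$ in both the symmetric and the nonsymmetric existence problems. We may therefore assume $s\le k$. Put $N=k+s$ and $g^t=(u,w_1-t,\dots,w_s-t)$.

The sufficiency argument in Theorem 4.1, applied to the doubled lists, produces for every large $t$ a congruence with resulting list $(g^t,g^t)$. By Lemma 3.2, there are symmetric $G_\pm$ of order $N$ and an orthogonal projector $\Pi$ of order $2N$ and rank $2s$ such that

$$
h_{j+2r}\le\lambda_j(G_\pm)\le h_j,\qquad\lambda(G_\pm-t\Pi_\pm)=g^t,
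$$

where $\Pi_\pm$ are the diagonal blocks of $\Pi$.

By Theorem 3.1, the attainable spectra of two summands and their sum form a convex set. Averaging the two signs gives symmetric $G,H$ with

$$
h_{j+2r}\le\lambda_j(G)\le h_j,\qquad\lambda(G-tH)=g^t,\qquad
\lambda(H)=\pi:=\tfrac12\big(\lambda(\Pi_+)+\lambda(\Pi_-)\big).
$$

Write $\Pi=UU^T$, where $U=\binom{U_+}{U_-}$ has orthonormal columns. Then $\Pi_\pm=U_\pm U_\pm^T$ and $U_+^TU_++U_-^TU_-=I_{2s}$. Since $2s\le N$,

$$
\pi_i+\pi_{2s+1-i}=1\quad(i\le2s),\qquad\pi_i=0\quad(i>2s).
$$

For $0\le x\le1$, the matrix $\operatorname{diag}(x,1-x)$ is the mean of the orthogonal projectors onto the two vectors $(\sqrt x,\pm\sqrt{1-x})^T$. Hence $H=(\Pi_1+\Pi_2)/2$ for orthogonal projectors $\Pi_1,\Pi_2$ of rank $s$, and

$$
\lambda(2G-t\Pi_1-t\Pi_2)=2g^t.
$$

Apply Lemma 3.2 twice with $q=0$ and $D_t=I_k\oplus e^{-t/2}I_s$. The first application gives a positive definite $P$ with $\ell(P)=2\lambda(G)$ and $\ell(D_tPD_t)=\lambda(2G-t\Pi_1)$. The matrix $P^{1/2}D_t^2P^{1/2}$ has the same spectrum as $D_tPD_t$. The second application therefore gives an orthogonal $O$ with

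$$
\ell\big(D_tOP^{1/2}D_t^2P^{1/2}O^TD_t\big)=2g^t.
$$

Thus $M_t=OP^{1/2}$ satisfies

$$
h_{j+2r}\le\log\sigma_j(M_t)\le h_j,\qquad\log\sigma(D_tM_tD_t)=g^t. \tag{5.4}
$$

Pass to a subsequence with $M_t\to M$. Since $D_tM_tD_t\to M_{11}\oplus0$, we have $\log\sigma(M_{11})=u$. Factorization (3.6) holds with $R_t^T$ replaced by an upper block triangular factor that also tends to the identity. These outer factors change singular values by factors tending to $1$, so $\log\sigma(M/M_{11})=w$.

Finally, we use Thompson's interlacing theorem [25], whose real form follows from two applications of (3.2) to Gram matrices. A matrix $Y$ of order $\nu-r$ is the leading block of a matrix of order $\nu$ with singular values $\beta$ if and only if $\sigma_j(Y)\le\beta_j$ for all $j\le\nu-r$ and $\sigma_j(Y)\ge\beta_{j+2r}$ for $j\le\nu-2r$.

By (5.4), this extends $0_r\oplus M$ to a matrix $\mathcal K$ of order $n+m$ with $\log\sigma(\mathcal K)=h$. It has the zero pattern in (5.2), with two nonsingular antidiagonal corner blocks. Hence $A=0_r\oplus M_{11}$ and $X=(M/M_{11})^{-1}\oplus0_r$, as required. ∎

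## 6. Discussion and concluding remarks

Once the inertias are fixed, each attainable set found here is a convex polyhedral cone in logarithmic coordinates. Entrywise geometric means of attainable data with the same inertias are therefore attainable. Since the conditions are sufficient, every valid bound involving only the same spectral data follows from them. We have not tried to remove redundant inequalities, and the existence proofs do not give an algorithm for constructing the matrices.

Two problems remain outside these results. First, the off-diagonal block $E$ is characterized only under maximal rank deficiency. Second, the conditions of section 5 cease to be sufficient if we insist on $\mathcal K_{22}=0$. For example, when $n=m=1$ and a symmetric $\mathcal K$ has eigenvalues $\pm1$, Theorem 5.1 allows every $A\in[-1,1]$, whereas a zero (2,2) block forces $A=0$. Prescribing the spectra of $\mathcal K$, $A$, and $X$ together with that zero block imposes additive relations, such as $\operatorname{tr}\mathcal K=\operatorname{tr}A$, alongside the multiplicative ones.
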